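# Listing All Tree, Cactus, and Outerplanar Patterns of an Arbitrary Graph in Incremental Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pattern kernels describe a graph by the set of all its subgraphs of some kind, taken up to isomorphism and regardless of frequency. For cycles, this set cannot be listed in output-polynomial time unless P = NP. We show that the obstacle disappears for several richer kinds of patterns. The tree, cactus, and outerplanar patterns of an *arbitrary* labeled graph can each be listed in incremental polynomial time, although testing a single pattern is NP-complete.

More generally, we classify the minor-closed pattern languages in which membership is decided block by block. Listing takes incremental polynomial time if the language omits some $K_{2,t}$ or consists of all graphs. For every other such language, including the series-parallel and the planar graphs, output-polynomial listing would refute the Exponential Time Hypothesis. The algorithms rest on a structural theorem: if a connected graph has $N$ non-isomorphic subtrees, then its subtrees of any fixed maximum degree occupy only $N^{O(1)}$ different vertex sets.

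**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]; G.2.2 [Graph Theory]; H.2.8 [Data Mining]

**General Terms:** Algorithms, Theory

**Keywords:** graph kernels, enumeration complexity, subgraph isomorphism

## 1. INTRODUCTION

Many methods for learning from graphs first replace each graph by the set of patterns occurring in it. To keep this step feasible, one usually discards the patterns that are rare in the database. Horváth, Gärtner, and Wrobel [10] proposed keeping *all* patterns of a simple kind instead. Since there may be exponentially many, the natural aim is a running time polynomial in their number.

For cyclic patterns they showed that this aim is out of reach unless P = NP. An unlabeled graph on $n$ vertices has fewer than $n$ cyclic patterns, and their list reveals whether the graph is Hamiltonian. They therefore restricted the input graphs, as did subsequent work on exact listing.

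In this paper we leave the input unrestricted and ask which *pattern languages* can be listed efficiently. Trees look no more promising than cycles, because their list reveals whether there is a Hamiltonian path. That argument, however, needs hard instances with a short list. We prove that a graph with few non-isomorphic subtrees always has a correspondingly small search space, and we use this to list trees, cacti, and outerplanar patterns in incremental polynomial time. Cactus patterns include all the cyclic and tree patterns of [10].

Assuming the Exponential Time Hypothesis (ETH), we also determine how far this extends among the minor-closed languages defined by their blocks. The answer is not monotone in the language.

| Patterns | Listing in arbitrary graphs |
|---|---|
| cycles | not output-polynomial unless P = NP [10] |
| trees; cacti; outerplanar graphs | **incremental polynomial time** |
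| treewidth at most $k$, for fixed $k\ge2$; planar graphs | **not output-polynomial unless ETH fails** |
| all connected graphs | **incremental polynomial time** |

These results are theoretical. The exponents are large, and the algorithms use space polynomial in the output rather than in the input.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 states the classification and proves its negative part. Section 5 proves the structural theorem, Section 6 gives the algorithms, and Section 7 lists open problems.

## 2. PRELIMINARIES

### 2.1 Graphs

Graphs are finite, simple, and undirected, and may have vertex and edge labels. The input graph is $G=(V,E)$, with $n=|V|$. We write $\Gamma(x)$ for the set of neighbors of $x$, and $\Gamma(A)=\bigcup_{x\in A}\Gamma(x)$. The *boundary* $\partial Z$ of $Z\subseteq V$ consists of the vertices of $Z$ with a neighbor outside $Z$. The number of components of a graph $H$ is $\operatorname{comp}(H)$. Logarithms are binary.

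**Embeddings.** An *embedding* is an isomorphism onto a subgraph, not necessarily an induced one. Isomorphisms preserve labels and roots unless we say otherwise. A *$\Delta$-tree* is a tree of maximum degree at most $\Delta$.

**Blocks and chains.** A *block* is a maximal connected subgraph without a cut vertex. For distinct vertices $a,b$ of a connected graph $H$, the *chain* from $a$ to $b$ is the union $J$ of all $a$–$b$ paths. The graph $J-a$ is connected. Since $J$ is a connected union of blocks, each component of $H-E(J)$ contains exactly one vertex of $J$.

### 2.2 Listing Complexity

A listing algorithm is *output-polynomial* if its running time is polynomial in the combined size of input and output. It runs in *incremental polynomial time* if, after $i$ outputs, it produces the next one or halts within time polynomial in $i$ and the input size. The second property implies the first.

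### 2.3 Known Results

Besides Hall's theorem, we use the following facts.

**(F1)** For each $t$, the graphs without a $K_{2,t}$ minor have bounded treewidth. Membership in a fixed minor-closed class is decidable in polynomial time [16]. A graph with $p$ vertices and treewidth at most $k$ has at most $kp$ edges.

**(F2)** For fixed $k$, one can in polynomial time recognize graphs of treewidth at most $k$, construct their tree decompositions [5], and test them for isomorphism [4]. Labels and roots can be encoded by standard gadgets.

**(F3)** Let $\Delta\ge3$. A connected graph $H$ has a spanning $\Delta$-tree if $\operatorname{comp}(H-S)\le(\Delta-2)|S|+2$ for all $S\subseteq V(H)$ [20].

**(F4)** A minor-closed class other than the class of all graphs has $2^{O(p)}$ non-isomorphic unlabeled members with at most $p$ vertices [2]. For each member and each nonempty vertex set $B$ in it, there are $O(|B|)$ different sets $\Gamma(v)\cap B$ [15].

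**(F5)** Unless ETH fails, there is an $\varepsilon>0$ such that 3-colorability of $m$-vertex graphs of maximum degree four cannot be decided in time $2^{\varepsilon m}m^{O(1)}$ [6, Lemma 1].

## 3. RELATED LISTING ALGORITHMS

The algorithm of [10] assumes a bound on the number of simple cycles. Horváth [9] replaced this by a bound on treewidth. Horváth and Ramon [11] listed the frequent connected subgraphs of bounded-treewidth graphs in incremental polynomial time. Their result is the closest to ours, and it already shows that efficient listing can coexist with NP-complete matching. Other positive results concern outerplanar inputs under a restricted matching operator [12] and tree patterns in locally easy graphs [19]. For arbitrary inputs, the method of [19] finds a random subset of the frequent subtrees.

Frequent subtree mining in arbitrary databases is not output-polynomial unless P = NP, since one can take a graph together with a path and use threshold two (see [18]). This reduction does not apply to the pattern set of a single graph. To our knowledge, no output-polynomial algorithm was known for listing the non-isomorphic subtrees of an arbitrary graph.

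Recent combinatorial work bounds the number of non-isomorphic spanning trees from below under degree assumptions [3, 21]. In particular, Yan and Zhang [21] distinguish trees by their branches along a fixed path. We use bounded-degree trees in a similar way, but need bounds that hold in every graph.

Several of our tools are borrowed. Grouping vertices and guessing multiplicities in Section 4.2 follows Cygan et al. [6]. Section 5 uses the monotonicity of minimizers of submodular functions [17] and the zero forcing rule [1]. Lemma 11 combines dynamic programming over vertex sets [8] and over tree decompositions [13].

## 4. PATTERN KERNELS

### 4.1 Kernel Definition

A *pattern language* is a minor-closed class $\mathcal P$ that contains all forests and contains a graph whenever it contains all its blocks. Labels are ignored for membership. These are the addable minor-closed classes [14].

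Let $\Phi_{\mathcal P}(G)$ be the set of isomorphism types of connected subgraphs of $G$ that belong to $\mathcal P$. To *list* it is to print one graph of each type. The associated intersection kernel is
$$k_{\mathcal P}(G_1,G_2)=|\Phi_{\mathcal P}(G_1)\cap\Phi_{\mathcal P}(G_2)|.$$
For the class of all graphs, this is the subgraph kernel discussed in [7, 10].

**THEOREM 1.** *Let $\mathcal P$ be a fixed pattern language.*

1. *If $\mathcal P$ omits $K_{2,t}$ for some $t$, or is the class of all graphs, then $\Phi_{\mathcal P}(G)$ can be listed deterministically in incremental polynomial time for arbitrary labeled graphs $G$.*
2. *Otherwise, unless ETH fails, $\Phi_{\mathcal P}(G)$ cannot be listed in output-polynomial time, even for unlabeled graphs $G$.*

Forests omit $K_{2,2}$, and cacti and outerplanar graphs omit $K_{2,3}$. On the other hand, every $K_{2,t}$ is planar and has treewidth at most two.

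**COROLLARY 2.** *In case 1, $k_{\mathcal P}(G_1,G_2)$ can be computed in time polynomial in the sizes of the two graphs and their pattern sets.*

Part 1 and the corollary are proved in Section 6.

### 4.2 Intractable Languages

**PROPOSITION 3.** *Let $\mathcal P$ be a pattern language containing every $K_{2,t}$ but not every graph. If $\Phi_{\mathcal P}$ can be listed in output-polynomial time for unlabeled graphs, then ETH fails.*

PROOF. Let $F$ have $m$ vertices, maximum degree at most four, and no isolated vertices. Fix $s\ge2$. Using a greedy 5-coloring, partition $V(F)$ into nonempty independent sets $V_1,\dots,V_h$ of size at most $s$, where $m/s\le h\le m/s+5$. Give the vertices of each group distinct positions $\operatorname{pos}(v)\in\{1,\dots,s\}$. Let $d_i$ be the number of edges meeting $V_i$.

Each group is adjacent to at most $4s$ others. Choose numbers $\chi(i)\in\{1,\dots,4s+1\}$ that differ on adjacent groups. A *kind* is a pair $(c,\sigma)$ with $1\le c\le4s+1$ and $\sigma\in\{1,2,3\}^s$. Consider the multisets $\mu$ of $h$ kinds whose first entries form the multiset $\{\chi(1),\dots,\chi(h)\}$. For fixed $s$ there are polynomially many.

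*The graphs $G_\mu$.* Take *hubs* $a_1,\dots,a_h$ and one further hub for each element of $\mu$. Add a vertex adjacent to all $a_i$. For each $e\in E(F)$ and $\gamma\in\{1,2,3\}$, add a vertex $u_{e,\gamma}$. For each end $v\in V_i$ of $e$, join $u_{e,\gamma}$ to $a_i$ and to every hub of a kind $(\chi(i),\sigma)$ with $\sigma(\operatorname{pos}(v))=\gamma$. So far the graph is bipartite. Finally, attach $\chi(i)$ pendant triangles to $a_i$, and $4s+1+c$ pendant triangles to each hub of kind $(c,\sigma)$.

Since $\chi$ differs on adjacent groups, the common neighbors of $a_i$ and a hub of kind $(\chi(i),\sigma)$ form the set
$$C(i,\sigma)=\{u_{e,\sigma(\operatorname{pos}(v))}: v\in V_i,\ v\in e\},$$
of size $d_i$. A choice of $\sigma_1,\dots,\sigma_h$ colors $F$ properly if and only if the sets $C(i,\sigma_i)$ are pairwise disjoint.

*The pattern $H$.* Take hubs $a'_i,b'_i$ for $1\le i\le h$, and give each pair $d_i$ new common neighbors. Add a vertex adjacent to all $a_i'$. Attach $\chi(i)$ pendant triangles to $a'_i$ and $4s+1+\chi(i)$ to $b'_i$. All blocks of $H$ are minors of graphs $K_{2,t}$, so $H\in\mathcal P$ and $H$ has treewidth two.

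A proper coloring of $F$ gives an embedding of $H$ into some $G_\mu$. Conversely, an embedding sends each hub to a hub with at least as many triangles. Both graphs have $2h$ hubs and equally many triangles, so these numbers are preserved exactly. The embedding therefore pairs each $a_i$ with a hub of some kind $(\chi(i),\sigma_i)$. It needs $\sum_i d_i$ distinct common neighbors, so the sets $C(i,\sigma_i)$ are disjoint. Thus $F$ is 3-colorable if and only if $H\in\Phi_{\mathcal P}(G_\mu)$ for some $\mu$.

*The number of patterns.* A connected subgraph of $G_\mu$ without a hub has at most two vertices. Consider one that has a hub and belongs to $\mathcal P$. Delete the non-hub vertices of the pendant triangles. Among the remaining non-hubs, keep one vertex for each neighborhood. By (F4), the result has $O(h)$ vertices and one of $2^{O(h)}$ types, even with its hubs marked.

To recover the subgraph up to isomorphism, it suffices to specify:

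- $O(h)$ multiplicities with sum at most $6m+1\le6sh+1$, which leaves $s^{O(h)}$ choices;
- the remains of the triangles at each hub, which leaves $s^{O(1)}$ choices per hub.

Hence $|\Phi_{\mathcal P}(G_\mu)|\le s^{O(h)}$, with a constant depending only on $\mathcal P$.

List these sets and search them for $H$ using (F2). This decides 3-colorability in time $2^{O(m\log s/s)}$ times a polynomial whose degree depends on $s$. For a large constant $s$, (F5) shows that ETH fails. □

## 5. GRAPHS WITH FEW TREE PATTERNS

In this section labels are ignored, $G$ is connected, and $n\ge2$. Let $N$ be the number of isomorphism types of subtrees of $G$. Note that $N\ge n$. Let $\mathcal X_\Delta$ be the family of *vertex sets* of $\Delta$-trees in $G$. Hidden constants depend only on $\Delta\ge2$.

**THEOREM 4.** *For fixed $\Delta$, we have $|\mathcal X_\Delta|\le N^{O(1)}$.*

The degree bound is necessary: a star has $N=n$, while its subtrees occupy more than $2^{n-1}$ vertex sets.

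We first show how $N$ constrains a single $\Delta$-tree. We then construct a random process that finds a suitable superset of its vertex set with probability $N^{-O(1)}$.

### 5.1 Bounded-Degree Subtrees

For a leaf $u$ of a tree, its *leg* is the path from $u$ to the nearest other vertex of degree different from two. Let $\ell_u$ be the length of this leg.

**LEMMA 5.** *Let $T$ be a $\Delta$-tree in $G$.*

*(a) $T$ has $O(\log N)$ vertices of degree different from two, and $N^{O(1)}$ automorphisms.*

*(b) If the sets $B_x\subseteq\Gamma(x)\setminus V(T)$, for $x\in V(T)$, are pairwise disjoint, then $\prod_x(1+|B_x|)\le N^{O(1)}$.*

*(c) $\prod_u(1+\ell_u)\le N^{O(1)}$, where $u$ ranges over the leaves.*

PROOF. (a) Root $T$. Let $\alpha(v)$ count the rooted types of subtrees of $T$ with top vertex $v$. Let $\lambda(v)$ count the childless vertices at or below $v$. Subtrees of different sizes give $\alpha(v)\ge\lambda(v)$. For each set $I$ of children of $v$,
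$$\alpha(v)\ge\frac1{\Delta!}\prod_{c\in I}\alpha(c).$$
Also, $\alpha(v)\ge\alpha(c)$ for each child $c$. If $v$ has another child, then $\alpha(v)\ge2\alpha(c)$, because that child may be omitted or included as a leaf.

Put $C=2\cdot\Delta!$ and $\gamma=2^{1/(2C\Delta)}$. Call $v$ *heavy* if $\lambda(v)\ge2C$. We show by induction that heavy vertices satisfy $\alpha(v)\ge C\gamma^{\lambda(v)}$. The non-heavy children together contribute a factor of at most $2$ to $\gamma^{\lambda(v)}$.

- With no heavy child, $\alpha(v)\ge2C$ suffices.
- With exactly one heavy child $c$, use $\alpha(v)\ge\alpha(c)$ if it is the only child, and $\alpha(v)\ge2\alpha(c)$ otherwise.
- With at least two heavy children, use the product bound and $C^2/\Delta!=2C$.

Since $\alpha(v)\le nN\le N^2$, there are $O(\log N)$ leaves, and hence $O(\log N)$ vertices of degree at least three. An automorphism is determined by the image of the root and a bijection of children at each vertex. There are therefore at most $n(\Delta!)^{O(\log N)}$ automorphisms.

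(b) We may assume that $T$ has an edge and that $Y=\{x:B_x\ne\emptyset\}$ is nonempty. For each vector $j$ with $1\le j_x\le|B_x|$, form $T_j$ by attaching $j_x$ vertices of $B_x$ to each $x\in Y$. Part (a), applied with all $j_x=1$, gives $|Y|=O(\log N)$.

Deleting the leaves of $T_j$ gives a $\Delta$-tree $T^\circ$ independent of $j$. An isomorphism $T_j\to T_{j'}$ restricts to an automorphism of $T^\circ$. By comparing degrees, this automorphism and $j$ determine $j'$. Thus $\prod_{x\in Y}|B_x|\le N|\operatorname{Aut}T^\circ|$. Multiplying by $2^{|Y|}$ proves the claim.

(c) For a path, the product is at most $n^2$. Otherwise, shorten each leg to any length $1\le j_u\le\ell_u$. The smallest subtree $T^\circ$ containing all vertices of degree at least three is unchanged. An isomorphism between two resulting trees restricts to an automorphism of $T^\circ$ and matches the legs at corresponding vertices. Each type thus arises from at most $|\operatorname{Aut}T^\circ|(\Delta!)^{O(\log N)}$ vectors. Hence $\prod_u\ell_u\le N^{O(1)}$, and the product has only $O(\log N)$ factors. □

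**LEMMA 6.** *Let $T$ be a $\Delta$-tree in $G$ with vertex set $X$. There is a set $S\subseteq V$ of size $O(\log N)$ such that $X\cup S\in\mathcal X_{\Delta+1}$ and every $x\in X\setminus S$ has exactly two neighbors in $T$, with all its other neighbors in $G$ lying in $S$.*

PROOF. Take a maximal matching $R$ among the edges outside $E(T)$ that meet $X$. Let $S$ consist of the ends of $R$ and the vertices whose degree in $T$ is not two. Maximality gives the assertion about neighbors. Attaching $S\setminus X$ to $T$ along $R$ shows that $X\cup S\in\mathcal X_{\Delta+1}$.

The graph $T+R$ is connected and has maximum degree at most $\Delta+1$. By Lemma 5(a), at least $|R|-O(\log N)$ of its vertices have degree at least three. Greedily choose a constant fraction of these at pairwise distance at least three. Their stars are disjoint and extend to a spanning tree of $T+R$. Lemma 5(a), applied to that tree, gives $|R|=O(\log N)$. □

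We need a version of Lemma 5(b) in which the neighbors may lie on the tree itself. Its proof reroutes the tree to free enough of them.

**LEMMA 7.** *Let $Y$ be a set of vertices of a $\Delta$-tree $T$ in $G$. Suppose that each $y\in Y$ has an integer level $j(y)\ge1$ and a set $A_y\subseteq\Gamma(y)$ of size $8^{j(y)}$, and that these sets are pairwise disjoint. Then $\sum_{y\in Y}j(y)=O(|Y|+\log N)$.*

PROOF. We maintain a $(\Delta+1)$-tree $\tau$ containing $Y$, initially $T$. Its *nodes* are the vertices in $Y$ and those of degree different from two. Its *segments* are the paths left after deleting the nodes. By Lemma 5(a), the total number of nodes and segments is always at most some fixed $\beta=O(|Y|+\log N)$.

Say that $y$ *owns* the vertices of $A_y$. Put
$$f_y=|A_y\setminus V(\tau)|,\qquad \Pi=\prod_{y\in Y}(1+f_y).$$
Lemma 5(b) gives $\Pi\le N^{O(1)}$ at all times. Initially every $y$ is *unused*. Call $y$ *needy* if it is unused and $f_y<2^{j(y)}$.

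Suppose that more than $4\beta2^{-j}$ vertices of some level $j$ are needy. Each owns at least $8^j/2$ vertices of $\tau$, so together they own more than $2\beta4^j$. Some segment contains more than $2\cdot4^j$ of these vertices. Choose one of them, $u$, with at least $4^j$ others on each side within the segment, and let $y$ be its owner.

Delete the part of the segment strictly between $u$ and $y$ in $\tau$, add the edge $yu$, and declare $y$ used. The result is a tree containing $Y$. Only the degree of $y$ increases, and this happens at most once, so the degree bound is preserved. No $f_x$ decreases. At least $4^j$ vertices have been freed for owners $x$ with $1+f_x\le2^j$. Hence $\Pi$ grows by a factor of at least $1+4^j/2^j>2^j$.

Repeat this step as long as possible. At the end, the levels of the used vertices sum to at most $\log\Pi$. So do the levels of the vertices with $f_y\ge2^{j(y)}$. All other vertices are needy, and their levels sum to at most $\sum_j4\beta j2^{-j}=8\beta$. □

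### 5.2 Weights for Guessing Neighbors

The next lemma assigns weights to the vertices outside a set $Z$. The weights depend only on $Z$ and $G$, yet they are large enough along every $\Delta$-tree.

**LEMMA 8.** *There are functions $p_Z:V\setminus Z\to[0,1/2]$, for $Z\subseteq V$, with the following properties.*

*(a) If $Z\subseteq Z'$ and $u\notin Z'$, then $p_Z(u)\le p_{Z'}(u)$.*

*(b) $\sum_u p_Z(u)\le|\partial Z|$.*

*(c) Let $Y$ be a linearly ordered set of vertices of a $\Delta$-tree in $G$. There are numbers $q_y\in(0,1]$ with $\prod_{y\in Y}q_y\ge2^{-O(|Y|+\log N)}$ such that $p_Z(u)\ge q_y$ whenever $Z$ contains $y$ and all its predecessors in $Y$, and $u\in\Gamma(y)\setminus Z$.*

PROOF. For $j\ge1$, put
$$\delta^j_Z(A)=|\Gamma(A)\setminus Z|-16^j|A|.$$
Let $D_j(Z)$ be a largest minimizer of $\delta_Z^j$ among the subsets of $Z$. We first show:

$(*)$ *If $Z_0,A\subseteq Z$ and $A$ minimizes $\delta^j_{Z_0}$ among its own subsets, then $A\subseteq D_j(Z)$.*

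Indeed, for $D=D_j(Z)$,
$$\begin{aligned}
\delta_Z^j(D\cup A)-\delta_Z^j(D)
&=|\Gamma(A)\setminus(\Gamma(D)\cup Z)|-16^j|A\setminus D|\\
&\le|\Gamma(A)\setminus(\Gamma(A\cap D)\cup Z_0)|-16^j|A\setminus D|\\
&=\delta^j_{Z_0}(A)-\delta^j_{Z_0}(A\cap D)\le0.
\end{aligned}$$
Thus $D\cup A$ is also a minimizer, and it equals $D$.

Define $p_Z(u)=32^{-j}$ for the least $j$ with $u\in\Gamma(D_j(Z))$, and $p_Z(u)=0$ if there is none. By $(*)$, the set $D_j(Z)$ grows with $Z$, which proves (a). Comparing $D_j(Z)$ with $D_j(Z)\setminus\partial Z$ gives
$$|\Gamma(D_j(Z))\setminus Z|\le16^j|\partial Z|.$$
Multiplying by $32^{-j}$ and summing over $j$ proves (b).

For (c), let $Z_y$ consist of $y$ and its predecessors. Let $j(y)\ge0$ be least with $y\in D_{j(y)+1}(Z_y)$. This number exists because $D_j(Z)=Z$ once $16^j\ge n$. By monotonicity, $q_y=32^{-j(y)-1}$ is a lower bound on $p_Z(u)$ as required. It remains to bound $\sum_yj(y)$.

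For $j\ge1$, let $Y_j=\{y:j(y)=j\}$. Every $A\subseteq Y_j$ satisfies $|\Gamma(A)|\ge16^j|A|$. Otherwise, take an inclusion-minimal counterexample $A$ and its last element $y$. Then $(*)$, with $Z_0=\emptyset$, gives $y\in D_j(Z_y)$, contrary to $j(y)=j$.

Consequently, every $A\subseteq\bigcup_{j\ge1}Y_j$ satisfies
$$|\Gamma(A)|\ge\sum_{j\ge1}2^{-j}16^j|A\cap Y_j|=\sum_{y\in A}8^{j(y)}.$$
Hall's theorem supplies disjoint sets $A_y\subseteq\Gamma(y)$ of size $8^{j(y)}$ for the vertices of positive level. Lemma 7 now gives $\sum_yj(y)=O(|Y|+\log N)$. □

### 5.3 Counting Vertex Sets

Call $W\subseteq V$ *closed* if no vertex of $W$ has exactly one neighbor outside $W$.

**LEMMA 9.** *For fixed $\Delta$ and $c$, there are $N^{O(1)}$ closed sets $W\in\mathcal X_\Delta$ with $|\partial W|\le c\log N$. Here the exponent also depends on $c$.*

PROOF. Independently give each vertex $u$ a fair coin and a uniform number $\theta_u\in(0,1)$. Start with $Z$ consisting of one uniformly random vertex. Apply the following rules, in some fixed order of priority, until none adds a vertex.

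- **R1.** If a vertex of $Z$ has exactly one neighbor outside $Z$, add that neighbor.
- **R2.** If a vertex of $Z$ has heads, add its neighbors.
- **R3.** If $u\notin Z$ and $\theta_u\le p_Z(u)$, add $u$.

It suffices to show that each $W$ in the statement is the final set with probability $N^{-O(1)}$.

Fix a spanning $\Delta$-tree $T$ of $G[W]$. Intersect the set of Lemma 6 with $W$, add $\partial W$, and call the result $S$. Then $|S|=O(\log N)$. Each vertex of $W\setminus S$ has two tree neighbors, and all its other neighbors lie in $S$.

Root $T$ at a vertex of degree at most one, which lies in $S$. Order $W$ so that parents precede children, and take the numbers $q_y$ of Lemma 8(c) for the induced order on $S$. For each $s\in S$ having a neighbor in $W\setminus S$, put the first such neighbor into a set $I$. Consider the following events:

1. The starting vertex is the root.
2. All vertices of $\partial W$ have tails, and all vertices of $I$ have heads.
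3. $\theta_u>p_W(u)$ for all $u\notin W$.
4. $\theta_u\le q_y$ whenever $u$ is a child of $y\in S$.

They are independent. Since $1-p\ge4^{-p}$ on $[0,1/2]$, they occur together with probability at least
$$n^{-1}\,4^{-|S|}\,4^{-|\partial W|}\prod_{y\in S}q_y^{\Delta}\ge N^{-O(1)}.$$
Assume that they all occur.

The process never leaves $W$. Rule R1 cannot leave it because $W$ is closed. Event 2 prevents this for R2, and event 3 together with Lemma 8(a) prevents it for R3.

Suppose that the final set $Z$ is smaller than $W$. Let $z$ be the first vertex of $W\setminus Z$, and let $x$ be its parent. If $x\in S$, then $\theta_z\le q_x\le p_Z(z)$, so R3 applies.

If $x\notin S$, every neighbor of $x$ in $S$ is adjacent to a vertex of $I$ that comes no later than $x$. By R2, all these neighbors lie in $Z$. So does the parent of $x$. Thus $z$ is the only neighbor of $x$ outside $Z$, and R1 applies. Both cases contradict termination. □

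PROOF OF THEOREM 4. Let $X\in\mathcal X_\Delta$, and take $S$ from Lemma 6. The set $X\cup S$ belongs to $\mathcal X_{\Delta+1}$, and its boundary lies in $S$. As long as some vertex of the set has exactly one outside neighbor, add that neighbor and attach it to the tree there. The boundary size never increases, and each vertex causes at most one addition. We obtain a closed set $W\in\mathcal X_{\Delta+2}$ containing $X$, with $|\partial W|=O(\log N)$.

By Lemma 9, there are $N^{O(1)}$ possibilities for $W$. Fix one. Using Lemma 6, also fix $S_W\subseteq W$ of size $O(\log N)$ such that $G[W\setminus S_W]$ is a disjoint union of paths. We count the sets $X\subseteq W$ spanned by a $\Delta$-tree $T$.

There are $N^{O(1)}$ possibilities for $Y=X\cap S_W$. If $Y$ is empty, $X$ is a subpath of one of the paths, which leaves at most $n^2$ choices. Otherwise, let $R$ be the set of vertices outside $Y$ adjacent to $Y$ in $T$. Lemma 8(c) gives
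$$\prod_{u\in R}p_Y(u)\ge\prod_{y\in Y}q_y^\Delta\ge N^{-O(1)},$$
whereas Lemma 8(b) gives
$$\sum_{R'\subseteq V\setminus Y}\ \prod_{u\in R'}p_Y(u)\le e^{|Y|}\le N^{O(1)}.$$
Hence there are $N^{O(1)}$ possibilities for $R$.

Each component of $T-Y$ is a subpath of $G[W\setminus S_W]$ meeting $R$. From each $u\in R$, follow the edges of $T-Y$ in each of the two directions along its path. Record a special symbol if another vertex of $R$ is reached. Otherwise, record the number $\ell\ge0$ of steps that can be taken. These records, together with $Y$ and $R$, determine $X$.

A walk with a positive record $\ell$ ends at a leaf of $T$ and stays on its leg. Different such walks end at different leaves. Encode each number $\ell$ by a self-delimiting string of $O(1+\log(1+\ell))$ bits. Since $|R|\le\Delta|Y|$, Lemma 5(c) shows that all records together take $O(\log N)$ bits. This leaves $N^{O(1)}$ possibilities for $X$. □

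As a first consequence, we obtain a bound for the original cyclic patterns. Let $\mathcal C(G)$ be the set of isomorphism types of simple cycles of a labeled graph $G$. The parameter $N$ still ignores labels.

**COROLLARY 10.** *For every connected labeled graph, $\mathcal C(G)$ can be computed in time polynomial in $N$ and the input size, multiplied by $1+|\mathcal C(G)|$.*

PROOF. To decide whether a string is a prefix of the label sequence of a cycle, grow paths consistent with it, storing only their ends and vertex sets. There are at most $n^2|\mathcal X_2|$ states. Backtracking with this test lists all label sequences of cycles, and each pattern has at most $2n$ of them. □

## 6. COMPUTING THE PATTERN SET

Until Section 6.3, $G$ is connected and $n\ge2$. Put $M=|\Phi_{\mathcal P}(G)|$. As $\mathcal P$ contains all trees, $n\le N\le M$. Our time bounds suppress a polynomial factor in the length of the labels.

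### 6.1 Languages Omitting $K_{2,t}$

Fix such a language $\mathcal P$, and let $k$ bound its treewidth. Constants may now depend on $\mathcal P$.

**LEMMA 11.** *There is a constant $\Delta$ such that the following holds for every chain $J\in\mathcal P$ from $a$ to $b$ with at most $n$ vertices. The graph $J-a$ has a spanning $\Delta$-tree. Moreover, given a list of allowed images for each vertex of $J$, all vertex sets $\varphi(V(J))$ of embeddings $\varphi:J\to G$ respecting the lists can be computed in time $N^{O(1)}$.*

PROOF. Let $S\subseteq V(J)$. A component of $J-S$ containing neither $a$ nor $b$ has at least two neighbors in $S$. Assign it one such pair. No pair is assigned $t$ times, since $J$ has no $K_{2,t}$ minor. The assigned pairs form a minor of $J$ on $S$, so there are at most $k|S|$ of them. Thus
$$\operatorname{comp}(J-S)\le tk|S|+2.$$

Suppose that $W\subseteq V(J)$ has a boundary $B$ in $J$ of size at most $k+1$. With $\kappa=tk(k+1)+k+3$, every $S\subseteq W$ satisfies
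$$\operatorname{comp}(J[W]-S)\le\operatorname{comp}(J-(S\cup B))+|B|\le\kappa(|S|+1).$$
The final bound also holds for $W=V(J)\setminus\{a\}$. In either case, $J[W]$ has at most $\kappa$ components. By (F3), each has a spanning $\Delta$-tree for $\Delta=2\kappa+2$. This proves the first assertion.

Take a nice tree decomposition of $J$ of width at most $k$. At each node, let $W$ be the union of the bags at or below it. For the embeddings of $J[W]$ respecting the lists, store only the map on the bag and the image of $W$.

The boundary of $W$ lies in the bag, so this image is a union of at most $\kappa$ members of $\mathcal X_\Delta$. By Theorem 4, each table has $N^{O(1)}$ entries. At an introduce node, try all unused allowed images and check labels and edges to the bag. At a forget node, restrict the bag map. At a join node, combine entries with equal bag maps whose images intersect exactly in the image of the bag. □

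Our recursion describes several disjoint rooted patterns at once. For $U\subsetneq V$, a *$U$-family* consists of pairwise vertex-disjoint connected subgraphs $H_x\in\mathcal P$ of $G$, one for each $x\notin U$, such that $V(H_x)\setminus U=\{x\}$. Its *type* is the function $f$ assigning to $x$ the isomorphism type of $H_x$ rooted at $x$. Let $L(U)$ be the set of these types.

Forgetting roots in $L(V\setminus\{r\})$, over all $r\in V$, gives $\Phi_{\mathcal P}(G)$. We therefore fix $r$ and a depth-first search tree rooted at $r$. Every nonempty connected vertex set has a *top* vertex, which is an ancestor of all its other vertices.

A *scaffold* is a set
$$X=V(P)\cup Q_1\cup\dots\cup Q_h,$$
where $P$ is a path of the search tree starting at $r$, and the sets $Q_i\in\mathcal X_\Delta$ are pairwise disjoint and each meet $P$. The union of $P$ with spanning $\Delta$-trees on the $Q_i$ is connected, so $X\in\mathcal X_{\Delta+2}$.

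Call $U$ *admissible* if, for some scaffold $X$, it is a union of components of $G-X$ and consists of descendants of the last vertex of $P$. The set $V\setminus\{r\}$ is admissible. So is any union of components of an admissible set.

**LEMMA 12.** *Let $U$ be admissible.*

*(a) If $U$ is connected with top $w$, and $Q\in\mathcal X_\Delta$ satisfies $w\in Q\subseteq U$, then $U\setminus Q$ is admissible.*

*(b) $|L(U)|\le M\cdot N^{O(1)}$.*

PROOF. Let $X$ be a scaffold for $U$.

(a) Extend $P$ down to $w$ and add $Q$ to the sets $Q_i$. This gives a scaffold, because $Q$ is disjoint from $X$. The extended path meets $U$ only in $w$. Hence the new scaffold avoids $U\setminus Q$ and contains all its outside neighbors. All vertices of $U\setminus Q$ are descendants of $w$.

(b) Fix a spanning $(\Delta+2)$-tree $\tau$ of $G[X]$. In a $U$-family, $H_x$ is a single vertex unless $x\in X$. The graph
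$$H=\tau\cup\bigcup_{x\in X}H_x$$
is connected, and its blocks belong to $\mathcal P$. Its type therefore lies in $\Phi_{\mathcal P}(G)$. Also, $H[X]=\tau$.

For each of the $M$ patterns, fix a representative subgraph $H_0$ of $G$. Let $\psi:H\to H_0$ be an isomorphism to the appropriate representative. The set $\psi(X)$ induces a copy of $\tau$ in $H_0$, so it belongs to $\mathcal X_{\Delta+2}$. Given this set, there are at most $|\operatorname{Aut}\tau|$ possibilities for $\psi|_X$.

These data determine the type of the family: after deleting the edges of $H_0[\psi(X)]$ from $H_0$, the component rooted at $\psi(x)$ is a copy of $H_x$. Thus $|L(U)|\le M\,|\mathcal X_{\Delta+2}|\,|\operatorname{Aut}\tau|$. Apply Theorem 4 and Lemma 5(a). □

**LEMMA 13.** *Let $U$ be connected and admissible, with top $w$. Let $g$ assign a connected rooted graph in $\mathcal P$ to each vertex outside $U$. Then $g\in L(U)$ if and only if one of the following holds.*

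*(i) Extending $g$ by the one-vertex graph at $w$ gives a member of $L(U\setminus\{w\})$.*

*(ii) There are $x\notin U$, a chain $J$ from the root $a$ of $g(x)$ to another vertex $b$, and an embedding $\varphi:J\to G$ with*
$$\varphi(a)=x,\qquad\varphi(b)=w,\qquad Q:=\varphi(V(J-a))\subseteq U,$$
*such that some $f\in L(U\setminus Q)$ satisfies*
$$f(\varphi(z))\cong R_z\quad(z\in V(J)),\qquad f(y)\cong g(y)\quad(y\notin U\cup\{x\}).$$
*Here $R_z$ is the component of $g(x)-E(J)$ containing $z$, rooted at $z$.*

PROOF. Take a $U$-family of type $g$. If it does not use $w$, then (i) holds. If $w\in V(H_x)$, delete the edges of the chain from $x$ to $w$ in $H_x$. The resulting components, together with the other $H_y$, form a $(U\setminus Q)$-family, which gives (ii).

Conversely, in case (i) discard the one-vertex member at $w$. In case (ii), realize $f$ and add the edges of $\varphi(J)$. This joins the members rooted in $Q\cup\{x\}$ into a copy of $g(x)$ that is disjoint from all other members. □

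An *extension* of a type adds one edge to one of its graphs, either between existing vertices or to a new vertex, using labels that occur in $G$. We retain only extensions whose graphs belong to $\mathcal P$ and have at most $n$ vertices. The *trivial* type is that of the family of one-vertex graphs.

**Algorithm 1** TYPES($U$), with all results cached

```
Require: an admissible set U
Ensure:  L(U)

 1: L := {trivial type}
 2: if U is empty then return L
 3: if G[U] is disconnected then
 4:    for all components C of G[U] do
 5:       replace L by all types obtained by gluing a member of L
          to a member of TYPES(C) at each root outside U
 6: else
 7:    while L has an unprocessed member do
 8:       mark it as processed
 9:       for all its extensions g not in L do
10:          add g to L if it passes the test of Lemma 13
11: return L
```

Duplicates are removed throughout, using (F2).

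**PROPOSITION 14.** *If the pattern language $\mathcal P$ omits some $K_{2,t}$, then $\Phi_{\mathcal P}(G)$ can be computed in time $M^{O(1)}$.*

PROOF. For disconnected $U$, a family splits into families for the components. Conversely, such families can be chosen independently and glued at their roots, which creates no new blocks. This justifies lines 3–5.

Every nontrivial member of $L(U)$ is an extension of another member: delete an edge on a cycle or, if there is none, a non-root leaf. Together with Lemma 13, this justifies lines 7–10.

To test condition (ii), try all $x$ and $b$. Use Lemma 11 to find the possible sets $Q$, allowing only the image $x$ for $a$, only $w$ for $b$, and vertices of $U$ otherwise. Each such $Q$ belongs to $\mathcal X_\Delta$. Thus $U\setminus Q$ is admissible, and we obtain $L(U\setminus Q)$ recursively.

For each $f$ in that list agreeing with $g$ outside $U\cup\{x\}$, apply Lemma 11 again. This time further restrict the images of $z$ to those $q\in Q\cup\{x\}$ with $f(q)\cong R_z$. Any embedding found has image $Q\cup\{x\}$, by cardinality. Condition (i) needs only the call with $Q=\{w\}$.

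All recursive calls have smaller admissible arguments. There are at most $n|\mathcal X_{\Delta+2}|$ connected admissible sets. Every other argument is the initial one or arises from a connected admissible set by deleting a member of $\mathcal X_\Delta$. By Theorem 4, there are $N^{O(1)}$ distinct calls.

Lemma 12(b) bounds all lists, including the intermediate ones in line 5, which correspond to unions of components. The work within each call is therefore $M^{O(1)}$. Repeating the computation for every $r$ finishes the proof. □

### 6.2 The Language of All Graphs

For this language, generating the patterns is easy and the difficulty lies in removing duplicates. We show that the output is always large enough to pay for the isomorphism tests. Paths are counted here as vertex sequences.

**LEMMA 15.** *If $G$ has $M$ non-isomorphic connected subgraphs, then it has $M^{O(1)}$ simple paths.*

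PROOF. By Theorem 4, it suffices to count the paths with a given vertex set $X$. Fix one of them, $P$, and call the other edges of $G[X]$ *chords*. Lemma 6 gives a set $S$ of size $O(\log N)$ meeting every chord. Each path on $X$ therefore uses at most $2|S|$ chords.

A path is determined by its ordered ends and its chords. Indeed, the symmetric difference of two paths sharing these data is a subgraph of $P$ with all degrees even, and so has no edges.

For a chord set $R$ of size at most $2|S|$, the graph $P+R$ thus has at most $n^24^{|S|}$ paths. An isomorphism $P+R'\to P+R$ is determined by the image of $P$, and in turn determines $R'$. Hence there are at most $Mn^24^{|S|}$ chord sets of size at most $2|S|$, and at most $Mn^44^{|S|}=M^{O(1)}$ paths on $X$. □

**PROPOSITION 16.** *For the language of all graphs, $\Phi_{\mathcal P}(G)$ can be computed in time $M^{O(1)}$.*

PROOF. We first test connected graphs $H_1,H_2$ for isomorphism in time polynomial in their sizes and the number of paths of $H_2$.

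For a path $P$ in either graph, delete all its vertices except the last, and let $D(P)$ be the vertex set of the component containing the last vertex. Fix a depth-first search tree of $H_1$, and let $P_v$ be its path from the root to $v$. Then $D(P_v)$ consists of $v$ and its descendants.

For a path $P$ in $H_2$, call $(v,P)$ *good* if some isomorphism
$$H_1[V(P_v)\cup D(P_v)]\longrightarrow H_2[V(P)\cup D(P)]$$
maps $P_v$ onto $P$ in order. This holds exactly when both of the following conditions hold:

- The order-preserving map is an isomorphism between the subgraphs induced by the two paths.
- The children $c$ of $v$ can be matched bijectively to the components of $H_2[D(P)\setminus V(P)]$ so that each $c$ receives a component $D(Pu)$ with $(c,Pu)$ good. Here $Pu$ extends $P$ by one vertex.

Bipartite matching thus determines all good pairs from the leaves upward. The graphs are isomorphic if and only if the root forms a good pair with a one-vertex path.

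Now start with $G$. For each retained subgraph and each of its edges, delete the edge and retain the resulting components of new types. Every connected subgraph can be reached by such deletions, so every type is found. There are $O(M^2n^2)$ isomorphism tests, and each takes time $M^{O(1)}$ by Lemma 15. □

### 6.3 Incremental Listing

PROOF OF THEOREM 1 AND COROLLARY 2. Part 2 is Proposition 3. For part 1, Propositions 14 and 16 give output-polynomial algorithms for connected inputs. Two patterns can be compared in output-polynomial time, by (F2) in the first case and by the test of Proposition 16 in the second. We can therefore merge the lists of different components. We can also intersect the lists of two graphs, which proves the corollary.

To obtain incremental polynomial time, let $G_0$ be the edgeless graph on $V$, and form $G_1,G_2,\dots$ by adding the edges of $G$ one at a time. At stage $i$, compute $\Phi_{\mathcal P}(G_i)$ and print its new members. Write $M_i$ for its size.

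Deleting the new edge from a pattern that uses it leaves either one old pattern with two marked vertices or two old patterns with one marked vertex each. Hence
$$M_{i+1}\le M_i+n^2M_i+n^2M_i^2.$$
Before stage $i+1$, exactly $M_i$ patterns have been printed. That stage therefore takes time polynomial in the input size and the number of earlier outputs. There are $|E|+1$ stages in all, which proves part 1. □

## 7. CONCLUSION AND FUTURE WORK

Frequency-independent pattern sets can be computed in incremental polynomial time for arbitrary graphs when the patterns are trees, cacti, outerplanar graphs, or all connected graphs. Among the proper addable minor-closed languages, and assuming ETH, this is possible exactly when some $K_{2,t}$ is omitted.

We do not know whether tree patterns can be listed with polynomial delay, or in output-polynomial time and polynomial space. Our proof does not give an output-polynomial algorithm for non-isomorphic *spanning* trees alone, because it charges work to smaller subtrees. It also leaves open the languages that are not determined by their blocks, such as caterpillars. Finally, a small explicit exponent in Theorem 4 would be a first step toward a practical algorithm.

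## 8. REFERENCES

[1] AIM Minimum Rank–Special Graphs Work Group. Zero forcing sets and the minimum rank of graphs. *Linear Algebra Appl.*, 428, 2008.

[2] O. Amini, F. V. Fomin, and S. Saurabh. Counting subgraphs via homomorphisms. *SIAM J. Discrete Math.*, 26, 2012.

[3] C. Beke. The number of non-isomorphic spanning trees in regular graphs. arXiv:2611.30899, 2026.

[4] H. L. Bodlaender. Polynomial algorithms for graph isomorphism and chromatic index on partial k-trees. *J. Algorithms*, 11, 1990.

[5] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 25, 1996.

[6] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *J. ACM*, 64, 2017. Numbering as in arXiv:1602.05016.

[7] T. Gärtner, P. A. Flach, and S. Wrobel. On graph kernels: Hardness results and efficient alternatives. In *Proc. COLT/Kernel*, 2003.

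[8] M. Held and R. M. Karp. A dynamic programming approach to sequencing problems. *J. SIAM*, 10, 1962.

[9] T. Horváth. Cyclic pattern kernels revisited. In *Proc. PAKDD*, 2005.

[10] T. Horváth, T. Gärtner, and S. Wrobel. Cyclic pattern kernels for predictive graph mining. In *Proc. KDD*, 2004.

[11] T. Horváth and J. Ramon. Efficient frequent connected subgraph mining in graphs of bounded tree-width. *Theoret. Comput. Sci.*, 411, 2010.

[12] T. Horváth, J. Ramon, and S. Wrobel. Frequent subgraph mining in outerplanar graphs. *Data Min. Knowl. Discov.*, 21, 2010.

[13] J. Matoušek and R. Thomas. On the complexity of finding iso- and other morphisms for partial k-trees. *Discrete Math.*, 108, 1992.

[14] C. McDiarmid. Random graphs from a minor-closed class. *Combin. Probab. Comput.*, 18, 2009.

[15] F. Reidl, F. Sánchez Villaamil, and K. Stavropoulos. Characterising bounded expansion by neighbourhood complexity. *European J. Combin.*, 75, 2019.

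[16] N. Robertson and P. D. Seymour. Graph minors V, XIII, and XX. *J. Combin. Theory Ser. B*, 41, 1986; 63, 1995; 92, 2004.

[17] D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 26, 1978.

[18] P. Welke. Efficient frequent subgraph mining in transactional databases. In *Proc. DSAA*, 2020.

[19] P. Welke, T. Horváth, and S. Wrobel. Probabilistic and exact frequent subtree mining in graphs beyond forests. *Mach. Learn.*, 108, 2019.

[20] S. Win. On a connection between the existence of k-trees and the toughness of a graph. *Graphs Combin.*, 5, 1989.

[21] Z. Yan and L.-M. Zhang. An extremal theorem for non-isomorphic spanning trees. arXiv:2609.30201, 2026.
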